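# Sampling truncated hierarchies of Dirichlet weights under numerical underflow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blocked Gibbs samplers for hierarchical mixtures truncate a Pitman–Yor root at $H$ atoms, and in exact arithmetic the approximation improves with $H$. We ask what they sample when weights below $\varepsilon=e^{-L}$ cannot be stored. We take Dirichlet group weights and a fixed dataset, and model no numerical error other than underflow. The critical truncation level is $c_0\log L$ for a Dirichlet root with mass $c_0$, and of order $L^{\sigma_0(1-\sigma_0)}$ for a root with discount $\sigma_0>0$. Above it, an exact update of the root weights from representable inputs is asymptotically singular with respect to their posterior. If underflowing draws are rejected and $H=o(L)$, we identify the limiting model. For a Dirichlet root, $c_0$ is replaced by $\max\{c_0,H/\log(cL/H)\}$, where $c$ is the group-level mass. A Pitman–Yor root turns into an explicit Poisson–Kingman prior at the critical level, and beyond it the groups become independent. If instead the inputs of an exact root update are clipped and $H/L\to\infty$, the groups share at most one cluster in the limit.

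**Keywords:** Bayesian nonparametrics; Blocked Gibbs sampler; Hierarchical Dirichlet process; Poisson–Kingman models; Underflow.

## 1 Introduction

When observations come from $d$ related groups, a common Bayesian approach assigns a mixing measure to each group and links these measures through a discrete random root,

$$(\tilde p_l\mid\tilde p_0)\overset{\text{iid}}{\sim}\mathrm{DP}(c\,\tilde p_0),\quad l=1,\dots,d,\qquad \tilde p_0\sim\mathrm{PY}(\sigma_0,c_0,P_0). \tag{1}$$

The atoms of $\tilde p_0$ allow the groups to share clusters. The case $\sigma_0=0$ is the hierarchical Dirichlet process (HDP) of Teh et al. (2006), and a general theory is given in Camerlenghi et al. (2019).

Lijoi, Prünster and Rigon (2020), henceforth LPR, truncate the root at $H$ atoms and obtain a blocked Gibbs sampler that needs no latent tables. Later samplers without tables include those of Das et al. (2025) and Catalano and Del Sole (2025). Bounds on the truncation error, a priori (Ishwaran and James, 2001; Arbel et al., 2019; LPR) or a posteriori (Ascolani, 2026), tell the user how large $H$ should be. They give no reason other than cost to keep it small.

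The sampler of LPR, however, updates the root weights $\pi_{0h}$ from the logarithms of all the group weights $\pi_{lh}$, including those of empty components. When $\pi_{0h}$ is small, $\pi_{lh}$ behaves like $\exp\{-E/(c\pi_{0h})\}$ with $E$ standard exponential. In double precision it typically underflows once $c\pi_{0h}$ drops below about $10^{-3}$. A program that stores the weights on their natural scale must then do something, such as redrawing them or clipping them at a tiny positive value. Since the affected weights are negligible, either remedy looks harmless. We ask which posterior such a program samples.

Underflow of gamma variates with small shape is well known (Liu et al., 2017). The effect of rounding and other perturbations on Markov chains is studied by Roberts et al. (1998), Breyer et al. (2001) and Rudolf and Schweizer (2018), who give conditions for stability and examples of its failure. We know of no result that locates the point of failure for a truncated nonparametric prior or identifies the model sampled beyond it. Here we do both. The limits are again hierarchical models, with a different root. Thus the treatment of empty components changes inference on the clustering of the data.

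Section 2 describes the sampler and the two remedies. Section 3 determines the critical truncation level, and Section 4 the limiting models. Section 5 evaluates the formulas at the settings used by LPR. Proofs are in the Appendix.

## 2 Preliminaries and background

### 2.1 The truncated mixture model

Fix $c>0$, $\sigma_0\in[0,1)$, $c_0>-\sigma_0$ and a diffuse probability measure $P_0$. Let $v_h\sim\mathrm{Beta}(1-\sigma_0,c_0+h\sigma_0)$ be independent, and put $R_h=\prod_{j\le h}(1-v_j)$. The law $\mathrm{GEM}_H(\sigma_0,c_0)$ of $\boldsymbol\pi_0$ is defined by $\pi_{0h}=v_hR_{h-1}$ for $h<H$ and $\pi_{0H}=R_{H-1}$. The model is

$$(\boldsymbol\pi_l\mid\boldsymbol\pi_0)\overset{\text{iid}}{\sim}\mathrm{Dirichlet}(c\boldsymbol\pi_0),\quad (G_{li}\mid\boldsymbol\pi_l)\overset{\text{ind}}{\sim}\boldsymbol\pi_l,\quad (Y_{li}\mid G,\boldsymbol\phi)\overset{\text{ind}}{\sim}K(\cdot\,;\phi_{G_{li}}),$$

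for $i=1,\dots,n^{(l)}$, with $\phi_h\overset{\text{iid}}{\sim}P_0$. We write $\mathbb P$ and $\mathbb E$ for the prior.

The $n$ observations are fixed throughout. We assume that every nonempty set $C$ of them has marginal likelihood

$$m_Y(C)=\int\prod_{(l,i)\in C}K(Y_{li};\phi)\,P_0(\mathrm d\phi)\in(0,\infty).$$

Let $\Psi$ be the partition of the observations induced by $G$. Its posterior law is its prior law reweighted by $\prod_{C\in\Psi}m_Y(C)$, which takes finitely many positive values. Hence convergence of the prior law of $\Psi$ implies convergence of its posterior law. Likewise, the posterior density of the weights with respect to their prior is bounded uniformly in $H$.

For any root, let $\Pi[\tilde p_0]$ denote the posterior law of $\Psi$ when the root in (1) is distributed as $\tilde p_0$. In particular, $\Pi[P_0]$ corresponds to $d$ independent Dirichlet process mixtures.

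For $\sigma_0>0$ we use the following facts (Pitman, 2003; Pitman, 2006, Chapters 3–4). Almost surely

$$R_h\sim\sigma_0T^{-1}h^{1-1/\sigma_0},\qquad h\to\infty, \tag{2}$$

where $T$ has density proportional to $t^{-c_0}f_{\sigma_0}(t)$, and $f_{\sigma_0}$ is the stable density with Laplace transform $\exp(-u^{\sigma_0})$. Reweighting the law of the sticks by a function of $T$ gives a $\sigma_0$-stable Poisson–Kingman prior, which is of Gibbs type (Gnedin and Pitman, 2006).

### 2.2 The sampler under underflow

Let $n_{lh}$ count the observations of group $l$ with label $h$. Algorithm 1 of LPR cycles through four steps.

1. Draw each $G_{li}$ with probabilities proportional to $\pi_{lh}K(Y_{li};\phi_h)$.
2. Draw each $\boldsymbol\pi_l$ from the Dirichlet law with parameters $c\pi_{0h}+n_{lh}$.
3. Draw $\boldsymbol\pi_0$ from $\mathrm{GEM}_H(\sigma_0,c_0)$ reweighted by $\prod_{l,h}\pi_{lh}^{c\pi_{0h}}/\Gamma(c\pi_{0h})$.
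4. Draw each $\phi_h$ from its full conditional.

We say that a weight *underflows* if it is smaller than $\varepsilon=e^{-L}$. The smallest positive double precision number gives $L\approx744$. All other numerical errors are ignored.

Under **rejection**, each draw in Step 2 is repeated until no coordinate underflows. This is the Gibbs sampler for the posterior conditioned on

$$A=\{\pi_{lh}\ge\varepsilon\ \text{ for all } 1\le l\le d,\ 1\le h\le H\}.$$

The same law is invariant if Step 3 is a Metropolis step, and for any Metropolis–Hastings scheme that rejects proposals outside $A$. We denote its $\Psi$-marginal by $\Pi_{H,\varepsilon}$.

A cheaper variant redraws only those gamma variates in Step 2 that fall below $\varepsilon$, and then normalizes. This replaces $\pi_{lh}$ in the definition of $A$ by $S_l\pi_{lh}$, where the $S_l\sim\mathrm{Gamma}(c+n^{(l)},1)$ are independent of each other and of everything else. Our results on rejection cover both variants.

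Under **clipping**, Steps 1, 2 and 4 are unchanged, while Step 3 receives numbers $\hat\pi_{lh}\in[\varepsilon,1]$ in place of the $\pi_{lh}$. The main example is $\hat\pi_{lh}=\max(\pi_{lh},\varepsilon)$, but any rule is allowed.

## 3 The critical truncation level

We first study the law $\mu_{\hat\pi}$ of an exact draw in Step 3 from an arbitrary input $\hat\pi\in[\varepsilon,1]^{d\times H}$. Set

$$\alpha=d+1-\sigma_0,\qquad \beta_h=c_0+h\sigma_0+d(H-h),\qquad M=cd\{L+1+\log(1+c)\}.$$

**Proposition 1.** *For every $H\ge2$, $\varepsilon\in(0,1)$ and $\hat\pi\in[\varepsilon,1]^{d\times H}$,*

$$\int\frac{\mathrm d\mu_{\hat\pi}}{\pi_{0H}}\le\Big(1+\frac M\alpha\Big)\prod_{h=1}^{H-1}\Big(1+\frac{\alpha}{\beta_h-1}\Big).$$

For a Dirichlet root the bound grows polynomially in $H$, whereas $\pi_{0H}$ is exponentially small under the posterior. The next theorem locates the point at which such conflicts begin.

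**Definition 1.** *Let $H,L\to\infty$. If $\sigma_0=0$, the sequence is subcritical when $\limsup H/\log L<c_0$ and supercritical when $\liminf H/\log L>c_0$. If $\sigma_0>0$, it is subcritical when $H/L^{\sigma_0(1-\sigma_0)}\to0$ and supercritical when this ratio diverges.*

**Theorem 1.** *(i) Along a subcritical sequence, the posterior probability that some group weight underflows tends to zero.*

*(ii) Along a supercritical sequence, there are sets $\mathcal E_H$ such that the posterior probability of $\{\boldsymbol\pi_0\in\mathcal E_H\}$ tends to one, while*

$$\sup_{\hat\pi\in[\varepsilon,1]^{d\times H}}\mu_{\hat\pi}(\mathcal E_H)\to0.$$

Part (ii) applies at every iteration, whatever rule produces the representable input.

**Remark 1.** At the critical level, the bound on the expected truncation error in Theorem 1 of LPR has order $L^{-c_0\log(1+1/c_0)}$ if $\sigma_0=0$, and order $L^{-(1-\sigma_0)^2}$ otherwise. The accuracy that this bound certifies before underflow sets in is therefore a power of $\log(1/\varepsilon)$, not a power of $\varepsilon$.

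## 4 Limiting models

The sets $\mathcal E_H$ are defined through very small weights, so Theorem 1 leaves open whether clustering is affected. We now show that it is.

### 4.1 Rejection

**Theorem 2.** *Let $\sigma_0=0$, $H\to\infty$ and $H=o(L)$, and put*

$$\lambda=\max\Big\{c_0,\ \frac{H}{\log(cL/H)}\Big\}.$$

*(i) For each fixed $k$, the total variation distance between the law of $(v_1,\dots,v_k)$ under $\mathbb P(\cdot\mid A)$ and $\mathrm{Beta}(1,\lambda)^{\otimes k}$ tends to zero.*

*(ii) If $H/\log L\to\theta<\infty$, then $\Pi_{H,\varepsilon}\to\Pi[\tilde p_0]$ with $\tilde p_0\sim\mathrm{DP}(\max\{c_0,\theta\}P_0)$.*

*(iii) If $H/\log L\to\infty$, then $\Pi_{H,\varepsilon}\to\Pi[P_0]$.*

Above the critical level, the value of $c_0$ chosen by the user disappears from the limit. To see why, note that $c_0$ enters the truncated stick-breaking density only through a power of the last weight, and conditioning on $A$ holds that weight up. The result is in the spirit of the Gibbs conditioning principle (Csiszár, 1984), although here every weight is constrained and the tilt may diverge.

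For a Pitman–Yor root, conditioning leads outside the Pitman–Yor family. Define

$$\kappa=\frac{\sigma_0}{\Gamma(1-\sigma_0)}\int_0^\infty\frac{1-(1-e^{-z})^d}{z^{\sigma_0}}\,\mathrm dz=\sigma_0\sum_{j=1}^d(-1)^{j+1}\binom dj j^{\sigma_0-1}.$$

**Theorem 3.** *Let $\sigma_0>0$, $H\to\infty$, $H=o(L)$ and $H^{1/\sigma_0}/(cL)^{1-\sigma_0}\to\tau\in[0,\infty]$.*

*(i) If $\tau<\infty$, then $\Pi_{H,\varepsilon}\to\Pi[\tilde p_0]$, where $\tilde p_0$ is the $\sigma_0$-stable Poisson–Kingman process with base measure $P_0$ and mixing density proportional to*

$$t^{-c_0}\exp(-\kappa\tau\,t^{1-\sigma_0})\,f_{\sigma_0}(t).$$

*(ii) If $\tau=\infty$, then $\Pi_{H,\varepsilon}\to\Pi[P_0]$.*

The root in (i) is the intended one when $\tau=0$, and it is not a Pitman–Yor process when $\tau>0$. In the last regime of both theorems, borrowing of information across groups is lost entirely.

### 4.2 Clipping

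Clipping does not preserve the Gibbs structure, and we have no formula for an invariant law. The chain can nonetheless be analysed when $H$ is large compared with $L$. This includes letting $H\to\infty$ at a fixed precision. Put

$$w=(\sigma_0/d)^{(d+1-\sigma_0)/(d-\sigma_0)},\qquad \tilde p_*=w\,\delta_\phi+(1-w)P_0,\quad\phi\sim P_0.$$

**Theorem 4.** *Let $H\to\infty$ and $L=o(H)$. Run the sampler with any clipping rule and exact draws in Step 3, and let $\Psi_t$ be the partition at iteration $t$. There is $p>0$, not depending on $H$ or $\varepsilon$, such that*

$$d_{\rm TV}\big(\mathrm{Law}(\Psi_t),\Pi[\tilde p_*]\big)\le(1-p)^{t-2}+o(1),$$

*uniformly in $t\ge2$, in the initial state and in the rule.*

**Example 1 (Truncated HDP).** If $\sigma_0=0$, then $w=0$. For every fixed $\varepsilon>0$, increasing $H$ drives the clipped sampler to the posterior of $d$ independent Dirichlet process mixtures. In exact arithmetic the same limit gives the HDP posterior.

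**Remark 2.** Theorem 4 also holds, with $w=0$ and $c$ fixed, if the root is approximated by $\mathrm{Dirichlet}(c_0/H,\dots,c_0/H)$ weights. For the stick-breaking root, we do not identify the limit under clipping between the critical level and $H\asymp L$. In that range Theorem 1 shows only that the root weights are wrong.

## 5 Illustration

We evaluate the formulas at $L=744.4$ for the two models with Dirichlet group weights in Table 2 of LPR, where $d=5$ and $H=250$. We do not know how their program stored the weights, and make no claim about their numerical results.

For the HDP, $c=18$ and $c_0=13$. The prior mean of $\pi_{0H}$ is about $9.7\times10^{-9}$. By Proposition 1, its harmonic mean after Step 3 exceeds $5\times10^{-7}$ for every representable input. This comparison involves no asymptotics.

The asymptotic formulas are only indicative at these sizes. They give $c_0\log L\approx86$ and $\lambda\approx63$. Replacing $c_0$ by this $\lambda$ lowers the correlation $(1+c)/(1+c+c_0)$ between groups from $0.59$ to $0.23$. For the HDP-PY model, $c=7$ and $\sigma_0=1/2$, and the ratio defining $\tau$ is about $870$.

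The problem can be postponed by never leaving the logarithmic scale. If $\zeta'\sim\mathrm{Gamma}(b+1,1)$ and $E$ is an independent standard exponential, then $\log\zeta'-E/b$ is the logarithm of a $\mathrm{Gamma}(b,1)$ variate (Marsaglia and Tsang, 2000). Storing these logarithms raises $L$ to about $10^{308}$, and both settings then lie far below the critical level.

## A Appendix

### A.1 Auxiliary results

Write $\sigma=\sigma_0$, $b_h=c_0+h\sigma$ and $N=cL$, and let $\mathcal F_h$ be generated by $v_1,\dots,v_h$. Define

$$\omega(z)=(1-e^{-z})^d,\qquad W=\prod_{h=1}^H\omega(N\pi_{0h}),\qquad Z_h(r)=\mathbb E\prod_{j=h+1}^H\omega(r\pi_{0j}/R_h).$$

Let $\mathbb Q$ be the law of $\boldsymbol\pi_0$ reweighted by $W$. Since $z/(1+z)\le1-e^{-z}\le\min(1,z)$, for $0<t\le1$ we have

$$\omega(z)\le z^t,\qquad-\log\omega(z)\le(d/t)\,z^{-t}. \tag{3}$$

**Lemma 1.** *If $H=o(L)$, then $\mathbb P(A)=(1+o(1))\,\mathbb EW$. Moreover, the law of $(\boldsymbol\pi_0,G)$ under $\mathbb P(\cdot\mid A)$ is within $o(1)$ in total variation of $\mathbb Q(\mathrm d\boldsymbol\pi_0)\,\mathbb P(G\mid\boldsymbol\pi_0)$.*

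*Proof.* Let $\zeta_h\sim\mathrm{Gamma}(a_h,1)$ be independent, with $\sum_{h\le H}a_h=a$ fixed. Put $S=\sum_h\zeta_h$ and $P_*=\prod_h(1-e^{-La_h})$. All estimates below are uniform in $(a_h)$.

We have $\Pr(\zeta_h<\varepsilon)=e^{-La_h}\{1+O(a_h)\}$ and $a_he^{-La_h}\le(1-e^{-La_h})/L$. Hence $\Pr(\zeta_h\ge\varepsilon)=(1-e^{-La_h})\{1+O(1/L)\}$. Changing $L$ by a constant changes this by a factor $1+O(1/L)$. As $H=o(L)$, for each fixed $B>0$,

$$\Pr(\min_h\zeta_h\ge B\varepsilon)=(1+o(1))P_*.$$

Since $S$ is independent of $(\zeta_h/S)_h$,

$$\Pr(\min_h\zeta_h\ge B\varepsilon,\ S\le B)\le\Pr(\min_h\zeta_h/S\ge\varepsilon)\le\frac{\Pr(\min_h\zeta_h\ge\varepsilon/B)}{\Pr(S\ge1/B)}.$$

Given $\min_h\zeta_h\ge B\varepsilon$, the mean of $S$ is eventually at most $2\sum_ha_h/(1-e^{-La_h})\le2(a+H/L)$. Apply Markov's inequality and let $B\to\infty$. This gives $\Pr(\min_h\zeta_h/S\ge\varepsilon)=(1+o(1))P_*$.

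Taking $a_h=c\pi_{0h}+n_{lh}$ shows that both variants of $A$ satisfy

$$\mathbb P(A\mid\boldsymbol\pi_0,G)=(1+o(1))\prod_{l,h}\big(1-e^{-L(c\pi_{0h}+n_{lh})}\big)\ge(1-o(1))W.$$

It therefore suffices to treat the first variant. For it, taking $a_h=c\pi_{0h}$ gives $\mathbb P(A\mid\boldsymbol\pi_0)=(1+o(1))W$. This proves the first claim. It also shows that the conditional law of $(\boldsymbol\pi_0,G)$ dominates $1-o(1)$ times the stated probability measure, which proves the second. ∎

Lemma 1 will be used in two ways.

**(a)** Suppose that the $\mathbb Q$-expectation of every bounded function of finitely many sticks converges to its expectation under an infinite stick-breaking root $\tilde p_0$ whose weights sum to one. Then $\mathbb P(G=g\mid A)$ converges for each $g\in\mathbb N^n$. Scheffé's lemma gives $\Pi_{H,\varepsilon}\to\Pi[\tilde p_0]$.

**(b)** Suppose that $\mathbb E_{\mathbb Q}\sum_h\pi_{0h}^2\to0$. Given $\boldsymbol\pi_0$, the labels are obtained by seating each group in a Chinese restaurant with parameter $c$ and labelling the tables independently from $\boldsymbol\pi_0$. The probability that some two tables share a label is at most $n^2\sum_h\pi_{0h}^2$. Hence $\Pi_{H,\varepsilon}\to\Pi[P_0]$.

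**Lemma 2.** *The function $x\mapsto\log Z_h(e^x)$ is concave, with derivative in $[0,d(H-h)]$. Let $\gamma_h$ be its derivative at $\log N$. For $1\le m<H$,*

$$\mathbb E_{\mathbb Q}\sum_h\pi_{0h}^2\le\max_{1\le h\le m}\frac{d+2}{b_h+\gamma_h}+\mathbb E_{\mathbb Q}R_m,\qquad \mathbb E_{\mathbb Q}R_m\le\prod_{h\le m}\frac{\beta_h}{1-\sigma+\beta_h}. \tag{4}$$

*Proof.* The function $y\mapsto\log\omega(e^y)$ is concave, with derivative in $(0,d)$. In the variables $\log\{v_j/(1-v_j)\}$, the beta densities are log-concave and each $\log(\pi_{0j}/R_h)$ is concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), which gives concavity. Differentiating under the expectation gives the range of the derivative.

Under $\mathbb Q$, the density of $v_h$ given $\mathcal F_{h-1}$ is proportional to

$$v^{-\sigma}(1-v)^{b_h-1}\,\omega(NR_{h-1}v)\,Z_h\{NR_{h-1}(1-v)\}.$$

The function $\omega(z)/z^d$ decreases, and $Z_h(r)/r^{\gamma_h}$ is nondecreasing on $(0,N]$. So the ratio of this density to that of $\mathrm{Beta}(\alpha,b_h+\gamma_h)$ is nonincreasing. Comparing the means of the two size-biased laws gives

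$$\mathbb E_{\mathbb Q}(v_h^2\mid\mathcal F_{h-1})\le\frac{d+2}{b_h+\gamma_h}\,\mathbb E_{\mathbb Q}(v_h\mid\mathcal F_{h-1}).$$

Multiply by $R_{h-1}$, sum over $h\le m$, and use $\sum_{h>m}\pi_{0h}^2\le R_m$ to obtain the first inequality. The ratio of the same density to that of $\mathrm{Beta}(1-\sigma,\beta_h)$ is nondecreasing, which gives the second. ∎

**Lemma 3.** *Let $a>0$, and let $g$ be positive and continuous on $[x_0,x_1]$. For $x_0H\le h\le x_1H$, let $u_h\sim\mathrm{Beta}(a,Hg(h/H)+O(1))$ be independent. For each $\delta>0$, outside an event of probability exponentially small in $H$,*

$$\max_hu_h\le\delta,\qquad\Big|\prod_h(1-u_h)-\exp\Big(-\int_{x_0}^{x_1}\frac{a\,\mathrm dx}{g(x)}\Big)\Big|\le\delta.$$

*Proof.* Put $X_h=-H\log(1-u_h)$. By the beta moment formula, $\mathbb Ee^{sX_h}=\{1-s/g(h/H)\}^{-a}+o(1)$, uniformly in $h$ and in $|s|\le\min g/2$. So the $X_h$ are uniformly subexponential, with means $a/g(h/H)+o(1)$. Apply a union bound and Bernstein's inequality. ∎

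The last lemma uses a standard martingale device from Poisson approximation; compare Freedman (1974).

**Lemma 4.** *Let $\sigma>0$, $H,N\to\infty$ and $H^{1/\sigma}N^{\sigma-1}\to\tau<\infty$. For every bounded measurable function $F$ of the infinite sequence $(v_h)$,*

$$\mathbb E(FW)\to\mathbb E\{F\exp(-\kappa\tau T^{1-\sigma})\}.$$

*Proof.* Since $NH^{-1/\sigma}\to\infty$, (2) gives $\min_{h\le H}NR_{h-1}/h\to\infty$ almost surely. In particular the last factor of $W$ tends to one, and we may omit it.

For $h<H$, put $q_h=\mathbb E\{1-\omega(N\pi_{0h})\mid\mathcal F_{h-1}\}$. Substitute $z=NR_{h-1}v$ in the beta integral and use $1-\omega(z)\le de^{-z}$. Almost surely and uniformly in $h<H$,

$$q_h=(1+o(1))\,\frac\kappa\sigma\,N^{\sigma-1}\,\frac{\Gamma(b_h+1-\sigma)}{\Gamma(b_h)}\,R_{h-1}^{\sigma-1}.$$

By (2), the product of the last two factors is asymptotic to $T^{1-\sigma}h^{1/\sigma-1}$ as $h\to\infty$. Therefore $\max_hq_h\to0$ and $\sum_hq_h\to\kappa\tau T^{1-\sigma}$. With $\Lambda_h=\prod_{j\le h}(1-q_j)$, it follows that $\Lambda_{H-1}\to\exp(-\kappa\tau T^{1-\sigma})$ almost surely.

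Fix $\eta\in(0,1)$ and let

$$D_H=\prod_{h<H:\ \Lambda_h\ge\eta}\frac{\omega(N\pi_{0h})}{1-q_h}\le\frac1\eta.$$

As $\Lambda_h$ is $\mathcal F_{h-1}$-measurable, $\mathbb E(D_H\mid\mathcal F_k)$ is the same product restricted to $h\le k$. This tends to one for each $k$. Since $D_H$ is bounded, $\mathbb E(D_HF')\to\mathbb EF'$ for every integrable function $F'$ of the sticks. So $\mathbb E(FD_H\Lambda_{H-1})$ converges to the stated limit.

Finally, $D_H\Lambda_{H-1}$ and $W$ lie in $[0,1]$ and agree on $\{\Lambda_{H-1}\ge\eta\}$. Let $\eta\downarrow0$. ∎

### A.2 Proof of Proposition 1

Let $\mathbb B$ be the law of $\boldsymbol\pi_0$ when the sticks are independent $\mathrm{Beta}(\alpha,\beta_h)$. This is $\mathrm{GEM}_H(\sigma,c_0)$ reweighted by $\prod_h\pi_{0h}^d$. From $1/\Gamma(x)=x/\Gamma(1+x)$,

$$\mu_{\hat\pi}\propto e^{-\chi}\,\mathbb B,\qquad\chi=\sum_h\chi_h(\pi_{0h}),\qquad\chi_h(x)=d\log\Gamma(1+cx)-cx\sum_l\log\hat\pi_{lh}.$$

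On $[0,1]$, all the derivatives $\chi_h'$ lie in one interval of length $M$, and $\chi_h(0)=0$. Consequently

$$\mu_{\hat\pi}\le e^M\,\mathbb B,\qquad|\partial\chi/\partial v_h|\le MR_{h-1}. \tag{5}$$

Work under $\mu_{\hat\pi}$, and condition on all sticks except $v_h$. Then $u=1-v_h$ has density proportional to $u^{\beta_h-1}(1-u)^{\alpha-1}e^{-\chi}$. As $\beta_h>1$, the derivative of $u^{\beta_h-1}(1-u)^\alpha e^{-\chi}$ integrates to zero. By (5), the conditional mean of $1/u$ is therefore at most $1+(\alpha+MR_{h-1})/(\beta_h-1)$. Writing $x_h=\int R_h^{-1}\,\mathrm d\mu_{\hat\pi}$, we obtain

$$x_h+\frac M\alpha\le\Big(1+\frac\alpha{\beta_h-1}\Big)\Big(x_{h-1}+\frac M\alpha\Big).$$

Iterate from $x_0=1$. ∎

### A.3 Proof of Theorem 1

The posterior density of the weights is uniformly bounded, so we may replace the posterior by the prior.

*Part (i).* By Lemma 1 it suffices to show that $\mathbb EW\to1$. If $\sigma>0$, this is Lemma 4 with $\tau=0$. If $\sigma=0$, then for $0<t<\min(1,c_0)$,

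$$1-\mathbb EW\le d\sum_h\mathbb E(N\pi_{0h})^{-t}\le CHN^{-t}\exp\{tH/(c_0-t)\}.$$

This tends to zero when $t$ is small enough.

*Part (ii), $\sigma=0$.* Choose $\delta>0$ such that eventually $\log L\le(1-2\delta)H/c_0$. Let $\mathcal E_H=\{\pi_{0H}\le e^{-(1-\delta)H/c_0}\}$. Its prior probability tends to one by the law of large numbers. The bound in Proposition 1 is $O(LH^2)$, so Markov's inequality gives $\mu_{\hat\pi}(\mathcal E_H)=O(H^2e^{-\delta H/c_0})$.

*Part (ii), $\sigma>0$.* Put $m=\lfloor H/2\rfloor$, $r=BH^{1-1/\sigma}$ and $t=BH^{-1-1/(1-\sigma)}$. By supercriticality, we can let $B\to\infty$ so slowly that $t(H+Mr)\to0$. Define $\mathcal S=\{h:m<h<H,\ v_h<t\}$ and

$$\mathcal E_H=\Big\{R_m\le r,\quad|\mathcal S|\ge B^{(1-\sigma)/2},\quad\sum_{h\in\mathcal S}v_h/t\le|\mathcal S|/2\Big\}.$$

The first condition has prior probability tending to one by (2). So does the second, because $|\mathcal S|$ is a sum of independent indicators with mean of order $H(Ht)^{1-\sigma}=B^{1-\sigma}$.

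Now condition on $\mathcal S$ and on the sticks outside it, and suppose that the first two conditions hold. Under the prior, the density of $(v_h/t)_{h\in\mathcal S}$ with respect to independent $\mathrm{Beta}(1-\sigma,1)$ variables is at most $e^{o(|\mathcal S|)}$. Under $\mu_{\hat\pi}$, by (5), its density with respect to independent $\mathrm{Beta}(\alpha,1)$ variables is at most $\exp\{C|\mathcal S|t(H+Mr)\}=e^{o(|\mathcal S|)}$.

Since $1-\sigma<1<\alpha$, the first beta law has mean below $1/2$ and the second has mean above $1/2$. By Hoeffding's inequality, the conditional probability of the third condition tends to one under the prior. It tends to zero under $\mu_{\hat\pi}$, uniformly in $\hat\pi$. ∎

### A.4 Proof of Theorem 2

Let $\ell=\log(N/H)$, which diverges. For $u>0$ put

$$r_u=He^{u\ell},\qquad\lambda_u=\max\{c_0,H/(u\ell)\},\qquad I(y)=\log(y/c_0)-1+c_0/y.$$

Thus $r_1=N$ and $\lambda_1=\lambda$. Also, $I(y)$ is the Kullback–Leibler divergence of $\mathrm{Beta}(1,y)$ from $\mathrm{Beta}(1,c_0)$. We claim that for fixed $k\ge0$ and $u>0$,

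$$H^{-1}\log Z_k(r_u)=-I(\lambda_u)+o(1). \tag{6}$$

*Lower bound.* Fix $\delta>0$, and let $\mathbb E'$ refer to independent $\mathrm{Beta}(1,\lambda')$ sticks with $\lambda'=(1+\delta)\lambda_u$. Take $t=\min(1,\delta c_0)/2$. Since $H/\lambda_u\le u\ell$ and $\lambda'=o(H)$, uniformly in $j>k$,

$$\mathbb E'(r_u\pi_{0j}/R_k)^{-t}\le C(H/r_u)^t\,e^{tH/(\lambda'-t)}\le C\exp\Big\{-tu\ell+\frac{tu\ell}{1+\delta/2}\Big\}\to0.$$

A change of measure, Jensen's inequality and (3) give $\log Z_k(r_u)\ge-HI(\lambda')-o(H)$. Now use $I(\lambda')\le I(\lambda_u)+\delta$ and let $\delta\downarrow0$.

*Upper bound.* Put $s=\lambda_u-c_0$. If $s=0$, use $Z_k\le1$. Otherwise let $j=\lceil s\rceil$, which is $o(H)$. Keep only the last $j$ factors in $Z_k$, and apply the first bound in (3) with $t=s/j$.

The last $j$ weights equal $R_{H-j}$ times an independent $\mathrm{GEM}_j(0,c_0)$ vector. The product of the coordinates of that vector has mean

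$$\prod_{i=1}^{j-1}\frac{c_0}{(c_0+i)(c_0+i+1)}\le(C/j^2)^j.$$

By Jensen's inequality, $Z_k(r_u)\le(Cr_u/j^2)^s(c_0/\lambda_u)^{H-k-j}$. Using $su\ell=H(1-c_0/\lambda_u)$ and $\lambda_u\le Cj$, we get

$$\log Z_k(r_u)\le-HI(\lambda_u)+j\log(H/j)+O(j)=-HI(\lambda_u)+o(H).$$

This proves (6).

*Parts (i) and (ii).* The left side of (6) is concave in $u$ by Lemma 2. The derivative of $-I(\lambda_u)$ is $(1/u-c_0\ell/H)_+$, which is Lipschitz near $u=1$ uniformly in $H$. Bound the derivative of the left side by its chords on $[1-2\delta,1-\delta]$ and $[1,1+\delta]$, and let $\delta\downarrow0$. Uniformly for bounded $y\ge0$, this yields

$$\frac{\mathrm d}{\mathrm dx}\log Z_k(e^x)\Big|_{x=\log N-y}=\frac H\ell\Big\{\Big(1-\frac{c_0\ell}H\Big)_++o(1)\Big\}=\lambda-c_0+o(\lambda). \tag{7}$$

Let $e_h=-\lambda\log(1-v_h)$ and $z=e_1+\dots+e_k$. Under $\mathbb Q$, the density of $(e_1,\dots,e_k)$ is proportional to

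$$e^{-c_0z/\lambda}\,\frac{Z_k(Ne^{-z/\lambda})}{Z_k(N)}\prod_{h\le k}\omega(N\pi_{0h}).$$

By (7) and $N/\lambda\to\infty$, this converges pointwise to $e^{-z}$. By concavity it is eventually bounded by $e^{-z/2}$. The normalized densities therefore converge in $L^1$. Lemma 1 gives (i), and (a) gives (ii).

*Part (iii).* Fix $\eta\in(0,1)$ and take $m=\lfloor(1-\eta)H\rfloor$ in (4). For any sequence $h\le m$, apply (7) with $k=0$ and with $H-h$ in place of $H$. This gives $\gamma_h\to\infty$, and hence $\min_{h\le m}\gamma_h\to\infty$. The second inequality in (4) gives $\limsup\mathbb E_{\mathbb Q}R_m\le\eta^{1/d}$. Let $\eta\downarrow0$ and apply (b). ∎

### A.5 Proof of Theorem 3

Part (i) follows from Lemma 4 and (a). For part (ii), use (b) and (4) with $m=H-1$. Since $b_h\to\infty$ as $h\to\infty$, it suffices to show that $\gamma_h\to\infty$ for each fixed $h$, and that $R_{H-1}\to0$ in $\mathbb Q$-probability.

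For $s\ge1$, define $N_s$ by $H^{1/\sigma}N_s^{\sigma-1}=s$. Apply Lemma 4 with $b_h$ and $H-h$ in place of $c_0$ and $H$. It gives $Z_h(N_s)\to\mathcal L(s)$, where $\mathcal L$ is the Laplace transform of $\kappa T^{1-\sigma}$ under the parameter $b_h$. For fixed $s>1$, eventually $N<N_s<N_1$. Concavity then gives

$$\liminf\gamma_h\ge(1-\sigma)\,\frac{\log\mathcal L(1)-\log\mathcal L(s)}{\log s}.$$

All negative moments of $T$ are finite, so $\mathcal L(s)$ decays faster than every power of $s$. Letting $s\to\infty$ proves $\gamma_h\to\infty$.

Next, $\mathbb Q(R_{H-1}>\delta)\le\mathbb P(R_{H-1}>\delta)/\mathbb EW$. The numerator is exponentially small in $H$, by Lemma 3 with $g(x)=\sigma x$ on $[x_0,1]$ and $x_0$ small. It remains to prove $\log\mathbb EW=o(H)$.

Let $\mathbb E'$ refer to $\mathrm{GEM}_H(\sigma,c_0+\eta H)$, which is the prior reweighted by $R_{H-1}^{\eta H}$. Then $\mathbb EW\ge\mathbb E(R_{H-1}^{\eta H})\,\mathbb E'W$. Since $\mathrm{Beta}(1-\sigma,b)$ is stochastically smaller than $\mathrm{Beta}(1,b)$,

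$$\log\mathbb ER_{H-1}^{\eta H}\ge-\sum_{h<H}\log\Big(1+\frac{\eta H}{b_h}\Big)=-H\int_0^1\log\Big(1+\frac\eta{\sigma x}\Big)\mathrm dx+o(H).$$

For $t=(1-\sigma)/2$, the beta moment formula gives $\mathbb E'\pi_{0h}^{-t}\le C_\eta H^t$ for all $h$. By Jensen's inequality and (3), $-\log\mathbb E'W\le C'_\eta H(H/N)^t=o(H)$. Let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 4

Call $\boldsymbol\pi_0$ *$\delta$-good* if $\max_{h<H}\pi_{0h}\le\delta$ and $|\pi_{0H}-w|\le\delta$. Apply Lemma 3 to $\mathbb B$, with $a=\alpha$ and $g(x)=\sigma x+d(1-x)$. If $\sigma>0$, use the interval $[0,1]$ and note that $\exp(-\int_0^1\alpha/g)=w$. If $\sigma=0$, use $[0,x_1]$ and note that the integral diverges as $x_1\uparrow1$.

In both cases, the $\mathbb B$-probability of not being $\delta$-good is exponentially small in $H$. Since $M=o(H)$, (5) shows that the output of Step 3 is $\delta$-good with probability $1-o(1)$, uniformly in its input. The same holds for the root in Remark 2, where $\mathbb B$ is the symmetric Dirichlet law with parameter $d+c_0/H$.

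Let $\Psi^*$ be the partition $\Psi$ with a mark on the block labelled $H$, if there is one. It takes finitely many values. Given the current $(G,\boldsymbol\pi_0)$, the next labels are produced by Steps 2, 4 and 1.

We represent these steps as follows. Let $J_{l1}>J_{l2}>\cdots$ be the jumps of independent gamma processes with mass $c$, and let the $U_{lj}$ be independent labels drawn from $\boldsymbol\pi_0$. Let $V_{lh}\sim\mathrm{Gamma}(n_{lh},1)$ be independent, with $V_{lh}=0$ if $n_{lh}=0$. Then

$$\pi_{lh}\propto V_{lh}+\sum_jJ_{lj}\mathbf 1\{U_{lj}=h\}.$$

Observation $(l,i)$ selects one of the terms $V_{lh}$ or $J_{lj}$ and takes its label. The selection probability is proportional to the size of the term times the kernel at the corresponding atom.

Define a transition matrix $P_\infty$ on marked partitions by the same construction, with one change. Each jump is attached to the marked atom with probability $w$, and otherwise to a new atom of its own drawn from $P_0$. If no block is marked, the marked atom is also drawn from $P_0$.

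We compare the two transitions. If $\boldsymbol\pi_0$ is $\delta$-good, the attachments of the first $k$ jumps of all groups can be coupled, up to renaming new labels, except with probability at most $dk(dk+n+1)\delta$. Given the jumps and the occupied atoms, the total selection weight of the jumps with $j>k$ has mean at most

$$\Big(\sum_{j>k}J_{lj}\Big)\Big\{m_Y(\{(l,i)\})+\max_{h\text{ occupied}}K(Y_{li};\phi_h)\Big\}$$

in both constructions. As $k\to\infty$, this tends to zero in probability, uniformly in $H$, $G$ and $\boldsymbol\pi_0$. The selection weight $V_{lG_{li}}K(Y_{li};\phi_{G_{li}})$ of the observation's own cluster is almost surely positive, and its law belongs to a finite list. So the jumps with $j>k$ are selected with uniformly small probability.

Let $H\to\infty$, then $\delta\downarrow0$, then $k\to\infty$. The law $\nu_t$ of $\Psi_t^*$ thus satisfies

$$\sup_{t\ge2}d_{\rm TV}(\nu_{t+1},\nu_tP_\infty)=o(1),$$

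uniformly in the initial state and in the clipping rule.

Let $\nu_*$ be the posterior law of $\Psi^*$ in the model with root $\tilde p_*$. On its support, $P_\infty$ is the Gibbs update that draws the atoms and random measures given the marked partition, and then reallocates the observations. Hence $\nu_*P_\infty=\nu_*$.

Since $w<1$, the matrix $P_\infty$ moves from every state to the unmarked partition into singletons with probability at least some $p>0$. Therefore

$$d_{\rm TV}(\nu_{t+1},\nu_*)\le(1-p)\,d_{\rm TV}(\nu_t,\nu_*)+o(1),\qquad t\ge2.$$

Iterating this inequality and dropping the mark completes the proof. ∎
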